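# Fixed Points of DR-Submodular Maps: Bisection in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone DR-submodular maps are closed under composition, so a map $h:[0,1]^n\to[0,1]^n$ of this kind can be fed its own output indefinitely. We ask how hard it is to compute the resulting equilibrium $x=h(x)$. The problem is non-convex, plain iteration can be arbitrarily slow, and Newton's method can need $n$ steps to reach constant accuracy.

We show that the problem takes exactly as many first-order queries as bisection on a line. If the greatest fixed point has all coordinates at least $\delta$, then $\lceil\log_2(\ln(1/\delta)/\epsilon)\rceil$ evaluations of $h$ and its Jacobian determine every coordinate to relative error $\epsilon$. Each evaluation is followed by $O(n^3)$ arithmetic operations. No contraction, smoothness or Lipschitz assumption is used, and no deterministic algorithm can save even one query. Randomization and parallel queries cannot remove the dependence on $\log(1/\epsilon)$. For maps that are only submodular, or only concave, the deterministic query count grows with $n$. For the extinction probabilities of a branching process of bit size $|P|$, we improve the iteration bound for $j$ bits from $4|P|+j$ to $\log_2|P|+j+O(1)$.

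## 1 Introduction

Bian, Buhmann and Krause (2020) extend the diminishing returns (DR) property to vector-valued functions.

**Definition 1 (Monotone DR-submodular map).** A map $h$ from a box to $\mathbb R^n$ is *monotone* if $a\le b$ implies $h(a)\le h(b)$. It is *DR-submodular* if
$$h(a+\alpha e_j)-h(a)\ \ge\ h(b+\alpha e_j)-h(b)$$
for all $a\le b$, all $j$ and all $\alpha\ge0$ for which the four points lie in the box.

Their composition theorem shows that a composition of monotone DR-submodular maps is again monotone DR-submodular. They apply it to networks with finitely many layers. The theorem equally allows a feedback loop, whose output is a fixed point. This raises a question: *do diminishing returns make fixed points easy to compute?* There are two reasons to ask.

**Models with Feedback.** Suppose that a campaign $\theta$ reaches user $i$ with probability $a_i(\theta)$, and that an active user $j$ reaches $i$ with probability $p_{ji}$. In a mean field model, the long-run activity levels satisfy
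$$x_i=1-(1-a_i(\theta))\prod_j(1-p_{ji}x_j).\tag{1}$$
The right-hand side is monotone and DR-submodular in $x$. Every evaluation of a campaign requires a solution of (1).

**A Tractable Class of Monotone Equations.** Every monotone self-map of a box has a fixed point (Tarski, 1955), but we know of no polynomial-time algorithm for finding one. For concave $h$, the greatest fixed point maximizes $\sum_i x_i$ over the convex set $\{x:x\le h(x)\}$. For DR-submodular $h$, this set need not be convex. Nevertheless, the DR-submodular case turns out to need far fewer queries than the concave one.

**Organization of the Paper.** Section 2 reviews earlier work and lists the results. Section 3 proves a local-global relation for fixed points, and Section 4 describes applications. Section 5 gives the algorithm and matching lower bounds. Section 6 examines neighboring classes of maps. Longer proofs are in the appendix.

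## 2 Background and Related Work

**Notation.** Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinate-wise. We write $e_j$ for the $j$th basis vector and $\mathbf 1$ for the all-ones vector. Unless stated otherwise, $h:[0,1]^n\to[0,1]^n$ is monotone DR-submodular and $x^*$ is its greatest fixed point. The matrix of right partial derivatives is $\nabla h$.

### 2.1 Fixed Points of Monotone Maps

We use Tarski's theorem in the following form. A monotone self-map $T$ of a box has a least and a greatest fixed point, and every $z$ with $z\le T(z)$ lies below the greatest one.

On the grid $[N]^n$, Dang, Qi and Ye (2020) find a fixed point with $O(\log^nN)$ queries, and Fearnley, Pálvölgyi and Savani (2022) reduce the exponent. Etessami et al. (2020) show that $\Omega(\log^2N)$ queries are needed in the plane. They also show that computing the least or greatest fixed point is NP-hard already on a line. Batziou et al. (2024) study monotone contractions.

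Chen, Li and Yannakakis (2024) find approximate fixed points of $\ell_\infty$-nonexpansive maps with $\mathrm{poly}(n,\log(1/\epsilon))$ value queries. Our maps are nonexpansive in logarithmic coordinates, so their result is relevant here, but it gives no polynomial bound on running time.

### 2.2 Order-Concave Equations and Newton's Method

Uniqueness of positive fixed points under concavity along rays goes back to Krasnosel'skii (1964). Smith (1986) studies the dynamics of cooperative systems with antitone Jacobians, which is the smooth form of Definition 1. For order-convex equations with inverse-positive Jacobians, Newton's method converges monotonically and yields two-sided enclosures (Ortega and Rheinboldt, 1970). These results do not give a rate that is uniform over all maps.

The closest quantitative results concern polynomial systems with non-negative coefficients (Esparza, Kiefer and Luttenberger, 2010). For those that arise from branching processes, Etessami, Stewart and Yannakakis (2017) prove that Newton's method runs in polynomial time. Section 4.2 states their bound.

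### 2.3 Our Contributions

**A local-global relation for fixed points.** If $x^*$ is known within a factor $R$, one linearization of $h$ determines it within a factor $\sqrt R$ (Theorem 5).

**The exact query complexity.** This gives an algorithm whose first-order query count is independent of $n$ and optimal among deterministic algorithms (Theorem 11). A variant uses only function values. The method also finds approximate fixed points and least fixed points without any promise on $h$.

**A separation from neighboring classes.** Concave maps and submodular maps need $\Omega(n)$ deterministic queries for a task that takes three queries in the DR-submodular case (Proposition 15).

## 3 Properties of Monotone DR-Submodular Maps

### 3.1 The Fixed-Point Problem

Given $\delta\in(0,1)$, $\epsilon>0$ and the promise $x^*\ge\delta\mathbf 1$, the task is to
$$\text{find } u \text{ with } e^{-\epsilon}u\le x^*\le u.\tag{FP}$$
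An *$\epsilon$-fixed point* is a point $x$ with $\|h(x)-x\|_\infty\le\epsilon$.

A *value query* at $x$ returns the vector $h(x)$. A *first-order query* also returns $\nabla h(x)$. Our lower bounds hold even for *local queries*, whose answer may be anything determined by $h$ on arbitrarily small neighborhoods of $x$. We put
$$K(\delta,\epsilon)=\max\Big\{0,\Big\lceil\log_2\frac{\ln(1/\delta)}{\epsilon}\Big\rceil\Big\}.$$

### 3.2 Scaling and Slopes

Both lemmas of this subsection are elementary. Appendix A proves them without assuming differentiability.

**Lemma 2 (Scaling).** For $x\in[0,1]^n$ and $\tau\in[0,1]$,
$$h(\tau x)\ge\tau h(x)+(1-\tau)h(0)\ge\tau h(x).$$

**Definition 3 (Slope matrix).** Let $p\le q$ lie in $(0,1)^n$. A matrix $J\ge0$ is a *slope matrix for $(p,q)$* if
$$h(z)\le h(q)+J(z-q)\qquad\text{whenever } q\le z\le\mathbf 1,\tag{2}$$
$$h(y)\ge h(x)+J(y-x)\qquad\text{whenever } 0\le x\le y\le p.\tag{3}$$

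**Lemma 4.** The matrix $\nabla h(q)$ is a slope matrix for $(q,q)$. If $\alpha_j=q_j-p_j>0$ for all $j$, then the matrix with columns $(h(q)-h(q-\alpha_je_j))/\alpha_j$ is a slope matrix for $(p,q)$.

The Jacobian of a differentiable concave map also satisfies (2). The DR property supplies (3) with the *same* matrix.

### 3.3 Local-Global Relation for Fixed Points

We linearize $h$ at an intermediate point $q$ and solve the linear model in the part of the current box above $q$. The solution bounds $x^*$ from above, and a scaled copy of it bounds $x^*$ from below.

**Theorem 5 (Local-global relation).** Let $u\in(0,1]^n$ and $1<s\le t$, and suppose that $l:=u/(st)\le x^*\le u$. Put $q=u/s$ and $p=u/t$, and let $J$ be a slope matrix for $(p,q)$. Let $u'$ be the greatest fixed point on $[q,u]$ of
$$T(z)=u\wedge\big(q\vee(h(q)+J(z-q))\big).\tag{4}$$
Then $l':=u'/t$ satisfies
$$l'\le x^*\le u'\qquad\text{and}\qquad l\le l'\le l\vee h(l').$$

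*Proof.* Let $z=x^*\vee q$, which lies in $[q,u]$. Monotonicity and (2) give
$$x^*=h(x^*)\le h(z)\le h(q)+J(z-q).$$
Hence $z\le T(z)$. Since $T$ is monotone, Tarski's theorem gives $x^*\le z\le u'$.

For the lower bound, dividing $q\le u'\le u$ by $t$ gives $l\le l'\le p$. Next divide the inequality $u'\le q\vee(h(q)+J(u'-q))$ by $t$. Using Lemma 2 and then (3), we get
$$l'\ \le\ l\vee\Big(\frac{h(q)}t+J(l'-l)\Big)\ \le\ l\vee\big(h(l)+J(l'-l)\big)\ \le\ l\vee h(l').$$
Since $l\le x^*=h(x^*)$, it follows that
$$l'\vee x^*\le h(x^*)\vee h(l')\le h(l'\vee x^*).$$
Tarski's theorem, now applied to $h$, gives $l'\le x^*$. ∎

The comparison point $x^*\vee q$ is borrowed from the analysis of continuous greedy and Submodular Frank-Wolfe (Vondrák, 2008; Bian et al., 2020). The new step is the second one, in which scaling turns the upper model into a lower model.

## 4 Exemplary Applications

### 4.1 Influence at Equilibrium

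Feedback preserves diminishing returns. Mossel and Roch (2010) prove a result of this kind for threshold cascades.

**Proposition 6.** Let $\Theta$ be a box, and let $H:[0,1]^n\times\Theta\to[0,1]^n$ be continuous, monotone and DR-submodular in all its arguments jointly. Then the greatest fixed point $x^*(\theta)$ of $H(\cdot,\theta)$ is monotone DR-submodular in $\theta$.

*Proof.* Put $x^0(\theta)=\mathbf 1$ and $x^{k+1}(\theta)=H(x^k(\theta),\theta)$. Each $x^k$ is monotone DR-submodular by the composition theorem. The sequence decreases and dominates every fixed point, so by continuity it converges to $x^*(\theta)$. Both properties pass to pointwise limits. ∎

This covers (1) when the activations $a_i$ are continuous, monotone and DR-submodular. For a non-negative monotone DR-submodular utility $g$, the objective $f(\theta)=g(x^*(\theta))$ is then monotone DR-submodular. By the scaling inequality for $g$, a solution of (FP) satisfies $e^{-\epsilon}g(u)\le f(\theta)\le g(u)$. Solving (FP) therefore provides an arbitrarily accurate value oracle for maximizing $f$.

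### 4.2 Extinction of Branching Processes

Let $P_i$ be the offspring generating function of type $i$ in a multi-type branching process. The map $h(x)=\mathbf 1-P(\mathbf 1-x)$ is monotone DR-submodular, and $x^*$ is the vector of survival probabilities.

Etessami, Stewart and Yannakakis (2017) put a polynomial system into a quadratic normal form and remove the types whose extinction probability is $0$ or $1$. For the resulting system, of bit size $|P|$, they prove that $x^*\ge2^{-4|P|}\mathbf 1$ and that $4|P|+j$ Newton steps give additive error $2^{-j}$. A long initial phase does occur for Newton's method.

**Observation 7.** There is a process with $n$ types and $x^*\ge2^{-n-1}\mathbf 1$ for which Newton's method on $x=h(x)$, started at $\mathbf 1$, has additive error above $1/3$ throughout its first $n-1$ steps.

Appendix A gives the example. Our algorithm reaches this accuracy in $\log_2n+O(1)$ steps.

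### 4.3 Deep Submodular Networks

Consider a feed-forward network whose gates are black-box monotone DR-submodular functions with arguments and values in $[0,1]$. On a fixed input, its neuron values form the unique fixed point of a map $h$ with one coordinate per neuron. A query to $h$ is one parallel call to all gates. If all neuron values are at least $\delta$, Theorem 11 evaluates the network to relative error $\epsilon$ with $K(\delta,\epsilon)$ rounds of first-order gate calls, whatever its depth.

## 5 Algorithms for DR-Submodular Fixed Points

We first state what no algorithm can do. Both propositions are proved in Appendix C.

**Proposition 8 (Exact lower bound).** In every dimension $n\ge1$, a deterministic algorithm for (FP) needs $K(\delta,\epsilon)$ local queries in the worst case.

On a line, parallel queries speed up bisection. In high dimension, logarithmically many rounds remain necessary.

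**Proposition 9 (Randomized and parallel algorithms).** There is a constant $c_0>0$ such that the following holds for all small $\epsilon$ and all $Q\ge2$. In some dimension $n=O(\epsilon^{-2}\log(1/\epsilon)\log(Q/\epsilon))$, no randomized algorithm with $Q$ local queries, made in at most $c_0\log(1/\epsilon)$ rounds, finds an $\epsilon$-fixed point with probability at least $1/2$ on every monotone DR-submodular map.

### 5.1 DR-Bisection: Applying the Local-Global Relation

> **Algorithm 1: DR-Bisection**
>
> **Input:** $h$, $\delta$, $\epsilon$.
>
> 1. Set $u\leftarrow\mathbf 1$ and $R\leftarrow1/\delta$.
> 2. While $R>e^\epsilon$:
>    - set $q\leftarrow u/\sqrt R$, and query $h(q)$ and $J=\nabla h(q)$;
>    - replace $u$ by the greatest fixed point of (4);
>    - set $R\leftarrow\sqrt R$.
>
> **Output:** $u$ and $l=u/R$.

The subproblem is a box-constrained linear complementarity problem with a Z-matrix. It can be solved by monotone pivoting, in the manner of Chandrasekaran (1970) and Pang (1979). We need the greatest solution for an arbitrary $J\ge0$, so Appendix B gives a full proof.

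**Lemma 10.** For $J\ge0$, $b\in\mathbb R^n$ and $c\in(0,\infty)^n$, the greatest fixed point of $w\mapsto c\wedge(0\vee(b+Jw))$ on $[0,c]$ can be computed with $O(n^3)$ arithmetic operations and comparisons.

**Theorem 11 (Main result).** Algorithm 1 solves (FP) with $K(\delta,\epsilon)$ first-order queries and $O(n^3)$ operations per query. Hence the deterministic first-order query complexity of (FP) is exactly $K(\delta,\epsilon)$ in every dimension.

With value queries alone, $2K(\delta,\epsilon)$ rounds suffice, each with $n+1$ queries and $O(n^3)$ operations.

*Proof.* Initially $u/R\le x^*\le u$. By Lemma 4 and Theorem 5 with $s=t=\sqrt R$, each iteration preserves this invariant and halves $\ln R$. The substitution $w=z-q$ reduces (4) to Lemma 10. Optimality is Proposition 8.

For value queries, take $s=R^{1/3}$ and $t=R^{2/3}$, and use the difference matrix of Lemma 4. Each round then multiplies $\ln R$ by $2/3$, so two rounds more than halve it. ∎

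### 5.2 Removing the Promise

**Corollary 12 (Approximate fixed points).** For every monotone DR-submodular $h$ and every $\epsilon\in(0,1)$, an $\epsilon$-fixed point can be found with $K(\epsilon,\epsilon)$ first-order queries. As $\epsilon\to0$, this is $(1+o(1))\log_2(1/\epsilon)$.

*Proof.* Run Algorithm 1 on $\tilde h=(1-\epsilon)h+\epsilon\mathbf 1$ with $\delta=\epsilon$. The initial lower bound $l=\epsilon\mathbf 1$ satisfies $l\le\tilde h(l)$. This property persists, because $l\le l'\le l\vee\tilde h(l')$.

Let $\tilde x$ be the greatest fixed point of $\tilde h$. At termination,
$$l\le\tilde h(l)\le\tilde x\le u\le l+\epsilon\mathbf 1.$$
Since $\tilde h-\epsilon\mathbf 1\le h\le\tilde h$, we obtain $\|h(l)-l\|_\infty\le\epsilon$. ∎

Proposition 9 shows that this bound is optimal up to a constant factor. Below, $h^n$ denotes the $n$-fold composition of $h$.

**Corollary 13 (Least fixed points).** The least fixed point can be computed to relative error $\epsilon$ with $n$ value queries and $K(\delta,\epsilon)$ first-order queries. Here $\delta\in(0,1)$ is any lower bound on the positive entries of the vector $h^n(0)$, which the value queries compute.

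The proof is in Appendix B. Finally, taking $\delta=2^{-4|P|}$ and $\epsilon=2^{-j}$ in Theorem 11 gives the following.

**Corollary 14 (Branching processes).** For the preprocessed systems of Section 4.2, at most $\lceil\log_2|P|\rceil+j+2$ iterations give all survival probabilities to relative, and hence additive, error $2^{-j}$.

The gain is in the initial phase. At very high precision, the eventual quadratic convergence of Newton's method makes it the better choice for the final steps.

**Remarks on computational cost.** Up to a constant factor, an iteration costs as much as a Newton step by Gaussian elimination.

Exact square roots are unnecessary. Put $\tau=\epsilon/8$ and choose a short rational $s=t\in[\sqrt R,(1+\tau)\sqrt R]$. Round $u'$ up to a dyadic grid of mesh at most $\tau\delta$, and set $R'=(1+\tau)s$. The invariant is preserved, and $\ln R'\le\frac12\ln R+2\tau$, so one extra iteration suffices. Every breakpoint in Lemma 10 solves a linear system in the input data and so has polynomial bit size. Thus (FP) is solvable in polynomial time on a Turing machine whenever the queries can be answered exactly in polynomial time.

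## 6 Concave Maps and Submodular Maps

A DR-submodular function is submodular, meaning that $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$. It is also concave along non-negative directions. Neither property alone gives Theorem 11, even if the second is strengthened to full concavity.

**Proposition 15.** Let $\delta=1/4$ and $\epsilon=1/3$, so that $K(\delta,\epsilon)=3$. For monotone maps with concave coordinates, a deterministic algorithm for (FP) needs more than $(n-2)/2$ local queries. The same holds for monotone maps with submodular coordinates.

Appendix C gives the proof. In fact, submodular maps can encode essentially arbitrary monotone maps.

**Proposition 16.** Let $f:[0,1]^n\to[0,1]^n$ be $C^2$ with strictly positive partial derivatives. There is a monotone self-map $h$ of $[0,1]^{2n}$ with submodular coordinates whose fixed points project bijectively onto those of $f$. A query to $h$ costs one query to $f$.

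*Proof.* Let $\psi(r)=(1-e^{-Mr})/(1-e^{-M})$, applied coordinate-wise, and put
$$h(x,y)=\big(\psi^{-1}(y),\ \psi(f(x))\big).$$
Each of the first $n$ coordinates depends on one variable and is therefore submodular. For the others,
$$\partial_j\partial_k\,\psi(f_i)=\psi'(f_i)\,(\partial_j\partial_kf_i-M\,\partial_jf_i\,\partial_kf_i),$$
which is non-positive for large $M$ by compactness. Finally, $(x,y)$ is fixed exactly when $y=\psi(x)$ and $x=f(x)$. ∎

## 7 Conclusion

For monotone DR-submodular maps, one Jacobian yields one more bit of the logarithm of every coordinate of the greatest fixed point. This rate is optimal, and it fails for both concave and submodular maps. We leave open whether the bound $O(n\log(1/\epsilon))$ for value queries is tight.

# Appendix

## A Proofs for the Properties and Applications

### A.1 Proof of Lemma 2

Applying Definition 1 one coordinate at a time gives
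$$h(a+v)-h(a)\ge h(b+v)-h(b)\qquad(a\le b,\ v\ge0).$$
Hence each $h_i$ is midpoint concave on every segment with a non-negative direction. It is also bounded, so it is concave there. Apply this to the segment from $0$ to $x$, and use $h(0)\ge0$. ∎

### A.2 Proof of Lemma 4

Write $S_j(a,\alpha)=(h(a+\alpha e_j)-h(a))/\alpha\ge0$ for $\alpha>0$. We have
$$S_j(a,\alpha)\ge S_j(b,\beta)\qquad\text{if } a\le b\text{ and } a_j+\alpha\le b_j+\beta.\tag{5}$$
Indeed, raising the coordinates of $a$ other than $j$ to those of $b$ cannot increase the slope, by the DR property. Moving both endpoints to the right in coordinate $j$ cannot increase it either, by concavity.

Concavity also shows that the right derivatives at the interior point $q$ exist and are finite. For either matrix in the lemma, (5) gives:

- $S_j(b,\beta)\le Je_j$ whenever $b\ge q$;
- $S_j(a,\alpha)\ge Je_j$ whenever $a+\alpha e_j\le p$.

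Move from $q$ to $z$, or from $x$ to $y$, one coordinate at a time. Summing the increments gives (2) and (3). ∎

### A.3 Proof of Observation 7

Put $\gamma=2^{-n-1}$. Type $1$ has two children of type $1$ with probability $1/(2-\gamma)$, and none otherwise. Type $i\ge2$ has two children of type $i-1$. Thus
$$h_1(x)=\frac{2x_1-x_1^2}{2-\gamma},\qquad h_i(x)=1-(1-x_{i-1})^2.$$
We have $x_1^*=\gamma$ and $x^*_{i-1}\le x^*_i\le2x^*_{i-1}$, so $x_n^*\le1/4$.

A Newton step sends $x_1$ to $x_1^2/(2x_1-\gamma)$, which lies between $\max\{\gamma,x_1/2\}$ and $x_1$. Each $h_i$ is a nondecreasing concave function of one variable, so its tangents lie above it. By induction, the iterates decrease and satisfy $x\ge h(x)$. After at most $n-1$ steps we therefore have $x_1\ge2^{1-n}$, and
$$x_n\ge1-(1-x_1)^{2^{n-1}}\ge1-1/e>x_n^*+1/3.\qquad∎$$

## B Proofs for the Algorithm

### B.1 Proof of Lemma 10

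Let $w^*$ be the greatest fixed point, and write $L(w)=b+Jw$. Note that
$$w_i^*>0\quad\Longrightarrow\quad w_i^*\le L_i(w^*).\tag{6}$$
We use two standard facts about a square matrix $B\ge0$. Its spectral radius is below $1$ exactly when $I-B$ has a non-negative inverse, and this property passes to principal submatrices.

**Invariants.** We maintain a point $w\in[0,c]$, which only decreases, and a partition $(A,M,Z)$ of the coordinates such that:

1. $w_i=c_i$ for $i\in A$;
2. $w_i=L_i(w)$ for $i\in M$, and $(I-J_{MM})^{-1}\ge0$;
3. $w_i=0$ and $L_i(w)\le0$ for $i\in Z$;
4. $w\ge w^*$.

Initially $w=c$ and all coordinates are in $A$. If $L_i(w)\ge c_i$ for all $i\in A$, then $w$ is a fixed point. By invariant 4 it equals $w^*$, and we stop.

**A stage.** Otherwise remove from $A$ a coordinate $k$ with residual $r:=w_k-L_k(w)>0$. Define a direction $d\ge0$ by
$$d_k=1,\qquad d_M=(I-J_{MM})^{-1}J_{Mk},\qquad d_i=0\ \text{ otherwise}.$$
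Move $w$ along $-d$. This preserves the equations for $M$ and decreases $r$ at the rate $\sigma=1-(Jd)_k$, which may have either sign. End the move as soon as one of the following holds, breaking ties in the order listed.

- **$r=0$.** Then $\sigma>0$. Since $\sigma$ is the Schur complement of $I-J_{MM}$ in the principal submatrix of $I-J$ on $M\cup\{k\}$, block inversion shows that this submatrix has a non-negative inverse. Put $k$ in $M$ and end the stage.
- **$w_k=0$.** Then $L_k(w)=-r<0$. Put $k$ in $Z$ and end the stage.
- **$w_i=0$ for some $i\in M$.** Move $i$ to $Z$, recompute $d$ and continue the stage.

As $L$ is monotone and $w$ decreases, invariants 1–3 are preserved.

**Invariant 4.** Suppose that it holds at the start of a move. Then $w\ge w^*$ on $A\cup Z$ throughout the move. Consider a moment with $w_k\ge w_k^*$, and let $v=(w^*-w)\vee0$, which is supported on $M$. If $v_i>0$, then $w_i^*>0$, and (6) gives
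$$v_i\le L_i(w^*)-L_i(w)\le(Jv)_i.$$
The inequality $v_i\le(Jv)_i$ is trivial when $v_i=0$. Hence $(I-J_{MM})v_M\le0$, and multiplying by the non-negative inverse gives $v=0$. So $w\ge w^*$ as long as $w_k\ge w_k^*$.

If $w_k$ dropped below $w_k^*$, it would equal $w_k^*$ strictly before the end of the move. At that moment $r>0$, $w_k>0$ and $w\ge w^*$. Then (6) gives the contradiction
$$w_k^*\le L_k(w^*)\le L_k(w)<w_k.$$

**Cost.** Each move transfers a coordinate from $A$ to $M\cup Z$, or from $M$ to $Z$. There are thus at most $2n$ moves. Each takes $O(n^2)$ operations, including the update of $(I-J_{MM})^{-1}$ after one index is added or deleted. ∎

### B.2 Proof of Corollary 13

If $\operatorname{supp}y\subseteq\operatorname{supp}x$, then $x\ge\tau y$ for some $\tau\in(0,1]$. Lemma 2 gives $h(x)\ge\tau h(y)$, so $\operatorname{supp}h(y)\subseteq\operatorname{supp}h(x)$. In particular, the support of $h(x)$ depends only on that of $x$.

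The supports of the increasing sequence $h^k(0)$ therefore stabilize by step $n$, at some set $S$. Moreover, $h$ maps the face $\{x:\operatorname{supp}x\subseteq S\}$ to itself. If $S$ is empty, the least fixed point is $0$. Otherwise, let $z$ be the greatest fixed point in this face and let $y$ be the least fixed point of $h$. Then $h^n(0)\le y\le z$.

We show that $y=z$ by Krasnosel'skii's argument. Let $\tau\le1$ be maximal with $\tau z\le y$. By the composition theorem, Lemma 2 applies to $h^n$, so
$$y=h^n(y)\ge h^n(\tau z)\ge\tau z+(1-\tau)h^n(0).$$
Since $h^n(0)$ is positive on $S$, maximality forces $\tau=1$. Now apply Theorem 11 on the face. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 8

It suffices to treat $n=1$, since further coordinates can be constant. Suppose that an algorithm makes $k$ queries, where $2^{-k}\ln(1/\delta)>\epsilon$. Fix a small $\gamma>0$ and put $\lambda_i=(\gamma/2)^i$. An adversary builds nested intervals $[b_j,a_j]$, starting from $[b_0,a_0]=[\delta,1]$, and the functions
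$$h^{(j)}(x)=x+\min\Big\{\lambda_{k+2},\ \min_{0\le i\le j}\lambda_i(a_i-x)\Big\}.$$
Each $h^{(j)}$ is a concave nondecreasing self-map of $[0,1]$, and its only fixed point is $a_j$.

On the $j$th query $x_j$, let $m=\sqrt{a_{j-1}b_{j-1}}$. The adversary chooses the interval $[m+\gamma,a_{j-1}]$ if $x_j\le m$, and $[b_{j-1},m-\gamma]$ otherwise. It answers according to $h^{(j)}$. At the end, it picks any $a_{k+1}\in[b_k,a_k]$ and sets $h=h^{(k+1)}$.

To check consistency, let $j<i\le k+1$, so that $a_i\in[b_j,a_j]$.

- If $x_j\le b_j-\gamma$, then $\lambda_i(a_i-x_j)\ge\lambda_{k+1}\gamma>\lambda_{k+2}$.
- If $x_j\ge a_j+\gamma$, then $\lambda_i(a_i-x_j)\ge-\lambda_{j+1}>-\lambda_j\gamma\ge\lambda_j(a_j-x_j)$.

In both cases the later terms are strictly above the minimum at $x_j$. Thus $h=h^{(j)}$ near $x_j$.

Each step halves $\ln(a_j/b_j)$ and loses at most a further $\gamma/\delta$. For small $\gamma$, all intervals are therefore nonempty and
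$$\ln(a_k/b_k)\ge2^{-k}\ln(1/\delta)-2\gamma/\delta>\epsilon.$$
No output is correct for both $a_{k+1}=a_k$ and $a_{k+1}=b_k$. ∎

### C.2 Proof of Proposition 9

We hide one random direction per round, following the scheme of Nemirovski (1994).

**The map.** Let $G(m)=\frac12\ln\frac2{1+e^{-m}}$. Then $G(0)=0$, $0<G'<1/2$ and $G''<0$. Fix a smooth function $\beta:\mathbb R^2\to[0,1]$ that is supported in $[-1,1]\times[\frac12,\frac32]$ and has $\beta(0,1)=1$. Let $c\le1/4$ be a small positive constant and put $\gamma_t=c^{t+1}$. Let $D$ be the largest integer with $\gamma_D\ge8\epsilon$, so $D=\Theta(\log(1/\epsilon))$.

The coordinates form blocks $x^0,\dots,x^D$ of even size $w$. Draw $\xi^0,\dots,\xi^D$ independently and uniformly from the vectors in $\{\pm1\}^w$ with sum zero. Put
$$m_t=\frac1{\gamma_t}\Big(\frac{\langle\mathbf 1,x^t\rangle}w-\frac12\Big),\qquad a_t=\frac{\langle\xi^t,x^t\rangle}{w\gamma_t}.$$
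Block $0$ of $h$ is the constant $\frac12\mathbf 1+\gamma_0\xi^0$. For $0\le t<D$, block $t+1$ is
$$\Big(\frac12+\gamma_tG(m_t)\Big)\mathbf 1+c\,\gamma_t\,\beta(m_t,a_t)\,\xi^{t+1}.$$
All values lie in $[0,1]$, because $|\gamma_tG(m_t)|\le1/4$. The first and second partial derivatives with respect to coordinates of $x^t$ have the forms
$$\frac1w\Big[G'\pm c(\partial_1\pm\partial_2)\beta\Big],\qquad\frac1{w^2\gamma_t}\Big[G''\pm c(\partial_1\pm\partial_2)(\partial_1\pm\partial_2)\beta\Big].$$
On the support of $\beta$, both $G'$ and $-G''$ are bounded away from zero. Hence a small absolute constant $c$ makes $h$ monotone, DR-submodular and $\frac34$-Lipschitz in $\ell_\infty$.

The unique fixed point has blocks $\frac12\mathbf 1+\gamma_t\xi^t$. Every $\epsilon$-fixed point lies within $4\epsilon$ of it, and so has $a_D\ge1/2$.

**Indistinguishability.** Let $x$ be independent of $\xi^t$. Then $\gamma_ta_t$ is the mean of a random half of the entries of $x^t$ minus the mean of all of them. Hoeffding's (1963) inequality for sampling without replacement gives
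$$\Pr[a_t\ge1/2]\le e^{-w\gamma_t^2/4}\le e^{-16w\epsilon^2}.\tag{7}$$

Run an algorithm for $D$ rounds against a modified oracle. In round $r=1,\dots,D$, this oracle omits the $\beta$ term from blocks $r,\dots,D$. Its answers in round $r$ depend only on $\xi^0,\dots,\xi^{r-1}$. The queries of round $r$ are therefore independent of $\xi^{r-1},\dots,\xi^D$, and the output is independent of $\xi^D$.

A modified answer in round $r$ differs from the true one only if $a_t\ge1/2$ for some $r-1\le t<D$. By (7) and a union bound, the algorithm succeeds against the true oracle with probability at most $(QD+1)e^{-16w\epsilon^2}$. This is below $1/2$ for some $w=O(\epsilon^{-2}\log(Q/\epsilon))$. ∎

### C.3 Proof of Proposition 15

An adversary lists the coordinates in an order $v_0,p_1,v_1,p_2,v_2,\dots$, which it chooses as the queries arrive. For the coordinate $j$ in position $\pi(j)$, write $\tilde x_j=x_j+\pi(j)/(4n^2)$. Put
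$$m_k(x)=\min\{3/4,\tilde x_{p_1},\dots,\tilde x_{p_k}\},$$
$$h_{v_0}=1/4,\qquad h_{p_k}=m_k,\qquad h_{v_k}=\min\{m_k,\tilde x_{v_{k-1}}\}.$$

The coordinate $v_0$ is fixed in advance. On the $k$th query $x$, the adversary takes $p_k$ to be an unlisted coordinate at which $x$ is smallest, and $v_k$ to be any other unlisted coordinate. It answers according to $m_k$ for all coordinates that remain unlisted.

After $K\le(n-2)/2$ queries, some coordinate is still unlisted. Complete $h$ in one of two ways: give all unlisted coordinates the function $m_K$, or give them all $\min\{m_K,\tilde x_{v_K}\}$. Both completions are monotone self-maps of the cube with concave coordinates.

Both also agree with every answer. Indeed, consider a coordinate that was answered with $m_k$ while unlisted. Its final function is the minimum of $m_k$ and of terms $\tilde x_j$ with $j$ listed after $p_k$. At the $k$th query, each such term is strictly larger than $\tilde x_{p_k}$. The final function therefore equals $m_k$ near that query.

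By induction on $k$, each completion has a unique fixed point, with $x_{p_k}=3/4$ and $x_{v_k}\in[1/4,1/2]$. An unlisted coordinate equals $3/4$ in the first completion and lies in $[1/4,1/2]$ in the second. Since $3/2>e^{1/3}$, no output is correct for both.

For the submodular case, use $\hat h(x)=\mathbf 1-h(\mathbf 1-x)$. Each coordinate $g$ of $\hat h$ is a maximum of nondecreasing functions of one variable. Hence
$$g(x\vee y)=\max\{g(x),g(y)\},\qquad g(x\wedge y)\le\min\{g(x),g(y)\},$$
so $g$ is submodular. A query to $\hat h$ is a query to $h$ at the reflected point. Both reflected fixed points are at least $\frac14\mathbf 1$. An unlisted coordinate equals $1/4$ in one and is at least $1/2$ in the other, so again no output is correct for both. ∎
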